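\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,times}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defini}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Efficiency of the Minimum Wasserstein Distance Estimator Characterizes the Normal Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum Wasserstein distance estimator (MWDE) is Fisher efficient under a single univariate normal distribution, yet simulations show it falling behind likelihood methods under finite location-scale mixtures.
In which models does it lose nothing?
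We answer this question for all smooth regular parametric models on an interval and all orders $p\ge1$ of the distance.
If $p\neq2$, the MWDE is never efficient.
If $p=2$, the only two-parameter models in which it is efficient throughout are open subfamilies of the normal family, and in every model with three or more parameters it is inefficient at almost every parameter value.
Efficient one-parameter models, by contrast, pass through every smooth positive density on $[0,1]$.
In any dimension, we show that efficiency of the quadratic MWDE forces normality in models closed under changes of location and scale.
The same characterizations hold for score matching.
Finally, the relative efficiency of the MWDE can be arbitrarily close to zero under two-component normal mixtures.
\end{abstract}

\section{Introduction}

Let $f_0$ be a density on $\R$, and let $G=\sum_{k=1}^K w_k\{(\mu_k,\sigma_k)\}$ be a mixing distribution. The finite location-scale mixture
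\begin{equation}\label{eq:mix}
f(x|G)=\sum_{k=1}^K\frac{w_k}{\sigma_k}f_0\Big(\frac{x-\mu_k}{\sigma_k}\Big)
\end{equation}
has an unbounded likelihood. One remedy is the penalized maximum likelihood estimator (pMLE), which is efficient under normal mixtures of known order \citep{CTZ,CT}.
\citet{ZC} examined another, the minimum Wasserstein distance estimator (MWDE). They proved its consistency and compared it with likelihood methods by simulation. The MWDE was competitive under a single normal distribution, visibly worse under a Gumbel distribution, and generally somewhat worse under mixtures.

General asymptotic theory for the MWDE goes back to \citet{BBR} and \citet{BJGR}.
Its Fisher efficiency has been determined in families of one fixed shape. \citet{AM1} found its limiting distribution in univariate location-scale families and showed that it is efficient in the normal case.
\citet{LZ} introduced Wasserstein score functions and the estimator that solves the associated equations. \citet{AM2} showed that in elliptical families this is a moment estimator, which agrees with the MLE for the normal shape.
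In such families the location is estimated through the sample mean, so the question reduces to Gauss's characterization of the normal law \citep[see][]{Tei}.
\citet{NM} and \citet{GJS} study attainment of the Wasserstein--Cram\'er--Rao bound, which concerns sensitivity to perturbations rather than variance.
None of these works decides whether the MWDE can be Fisher efficient in a mixture, or in another model whose shape varies with the parameter.

Could a different kernel, model, order of the distance or ground distance remove the loss seen by \citet{ZC}?
We show that on the line the answer depends on the number $m$ of parameters. Only the order $p=2$ can be efficient. For $p=2$, efficient models are abundant when $m=1$, are normal when $m=2$, and do not exist when $m\ge3$.
We assume no invariance, no exponential family structure and no tail condition beyond those needed to define the estimator and the information.
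In higher dimensions we obtain a corresponding characterization for models with location and scale parameters and any number of further parameters.

Efficiency at one parameter value says little about the density there. It means that the scores span an invariant subspace of a diffusion operator, and every smooth positive density on $[0,1]$ has such subspaces of all dimensions.
The obstruction appears when this condition is differentiated in the parameter.
On the line, the transport velocities of the model must then form a Lie algebra. In $\R^d$, the log-density must have constant Laplacian.

Section~\ref{sec:main} derives the condition for efficiency and solves it, first for univariate and then for multivariate models.
Section~\ref{sec:ex} shows that the univariate result is sharp and treats finite mixtures.
Section~\ref{sec:con} concludes, and the Appendix contains an expansion used only in Section~\ref{sec:ex}.

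\section{Efficiency of the Minimum Distance Estimator}\label{sec:main}

\subsection{Regular Models and Efficiency}

The sample space $\Omega$ is an open interval of $\R$ or the whole of $\R^d$. The parameter space $\Theta\subset\R^m$ is open.
For densities $f(x|\theta)$ on $\Omega$, write
\[
\ell=\log f,\qquad s_a=\partial\ell/\partial\theta_a,\qquad s=(s_1,\ldots,s_m)^\top,\qquad I=\E(ss^\top).
\]
Primes, $\nabla$ and $\Delta$ act on $x$. We often suppress $\theta$.

\begin{defini}[Regular model]
The model is regular if $f$ is positive and infinitely differentiable on $\Omega\times\Theta$, and $I$ is finite, nonsingular and continuous on $\Theta$.
\end{defini}

A regular model is differentiable in quadratic mean \citep[Lemma 7.6]{vdV}. The map $\theta\mapsto f(\cdot|\theta)$ is continuously differentiable in $L^1$, and $\E s=0$. Hence $1,s_1,\ldots,s_m$ are linearly independent. Let $\cS=\spn(s_1,\ldots,s_m)$.

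Let $F_N$ be the empirical distribution of IID observations $x_1,\ldots,x_N$ from $F(\cdot|\theta)$. Let $W_p$ be the $p$-Wasserstein distance for the Euclidean ground distance, where $1\le p<\infty$. All members of the model are assumed to have finite $p$th moments. On the line,
\begin{equation}\label{eq:quant}
W_p^p(F,H)=\int_0^1|F^{-1}(t)-H^{-1}(t)|^p\,dt.
\end{equation}

\begin{defini}[Efficiency]
The MWDE is efficient at $\theta$ if there are estimators $\hat\theta_N$ such that, under $\theta$, $\hat\theta_N$ minimizes $W_p(F_N,F(\cdot|\vartheta))$ over $\vartheta\in\Theta$ with probability tending to one, and
\begin{equation}\label{eq:eff}
\sqrt N(\hat\theta_N-\theta)=I^{-1}N^{-1/2}\sum_{n=1}^Ns(x_n)+o_P(1).
\end{equation}
\end{defini}

Expansion \eqref{eq:eff} is equivalent to being a regular estimator with limit $N(0,I^{-1})$ \citep[Lemma 8.14]{vdV}.

We use the operator
\[
Lu=f^{-1}\operatorname{div}(f\nabla u)=\Delta u+\nabla\ell\cdot\nabla u.
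\]
On the line we also use the velocities
\[
v_a(x)=-\frac{1}{f(x)}\frac{\partial F(x|\theta)}{\partial\theta_a}=-\frac1{f(x)}\int_{\inf\Omega}^xs_af,
\qquad \cV=\spn(v_1,\ldots,v_m).
\]
Thus $v_a(x)$ is the derivative in $\theta_a$ of the quantile located at $x$. Since $(fv_a)'=-fs_a$, the velocities are linearly independent.

\subsection{A Necessary Condition for Efficiency}

We do not derive the limiting distribution of the MWDE, which would require control of the tails. Instead we compare two perturbed samples with the same tails.

\begin{lemma}\label{lem:nec}
If the MWDE is efficient at $\theta$ in a regular univariate model, then $p=2$ and, for some $m\times m$ matrix $\Lambda$,
\begin{equation}\label{eq:V}
s'=\Lambda v\quad\text{on }\Omega.
\end{equation}
\end{lemma}

\begin{proof}
Take $[\alpha,\beta]\subset\Omega$ so large that $s_1',\ldots,s_m'$ are linearly independent on it, and likewise $v_1,\ldots,v_m$. Integrals in $x$ are over this interval, and $\|\cdot\|$ is the norm of $L^p([\alpha,\beta],f\,dx)$. Define
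\[
A\xi=I^{-1}\int\xi s'f,\qquad \Pi\xi=(A\xi)^\top v.
\]
The map $A$ is onto $\R^m$. We first show that for all $\xi_1,\xi_2\in L^p$,
\begin{equation}\label{eq:swap}
\|\xi_1-\Pi\xi_1\|^p+\|\xi_2-\Pi\xi_2\|^p\le\|\xi_1-\Pi\xi_2\|^p+\|\xi_2-\Pi\xi_1\|^p.
\end{equation}
By continuity, we may take $\xi_j\in C_c^\infty(\alpha,\beta)$.

Let $F_N^{(j)}$ and $\hat\theta^{(j)}$ be the empirical distribution and the estimator computed from the points $x_n+N^{-1/2}\xi_j(x_n)$.
These points have density $f\{1+O(N^{-1/2})\}$ uniformly in $x$. The likelihood ratio of the perturbed sample therefore has bounded second moment, and its law is contiguous to the original one.
So the minimizing property and \eqref{eq:eff} hold for the perturbed samples too. A Taylor expansion of $s$ gives
\[
\sqrt N(\hat\theta^{(j)}-\hat\theta_N)=A\xi_j+o_P(1).
\]
Put $C_{ij}=N^{p/2}W_p^p(F_N^{(i)},F(\cdot|\hat\theta^{(j)}))$. With probability tending to one,
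\[
C_{11}+C_{22}\le C_{12}+C_{21}.
\]

For large $N$ the perturbations preserve order, so $F_N^{(i)}$ has quantile function $F_N^{-1}+N^{-1/2}\xi_i(F_N^{-1})$.
With probability tending to one, it equals $F_N^{-1}$ outside $[F(\alpha),F(\beta)]$. In \eqref{eq:quant}, the outside part of $C_{ij}$ then depends on $j$ only, and it cancels from the inequality.
After the substitution $t=F(x)$, the inside part is $\|R_N+\xi_i-\Pi\xi_j\|^p+o_P(1)$, where
\[
R_N(x)=\sqrt N\{F_N^{-1}(t)-F^{-1}(t|\hat\theta_N)\}.
\]
Since $f$ is continuous and positive, $\|R_N\|=O_P(1)$. Moreover, $R_N$ does not involve $\xi_1,\xi_2$. Hence there is a constant $M$ such that, for every pair $\xi_1,\xi_2$, some $R$ with $\|R\|\le M$ satisfies
\[
\sum_i\|R+\xi_i-\Pi\xi_i\|^p\le\sum_{i\ne j}\|R+\xi_i-\Pi\xi_j\|^p+1.
\]
Apply this to $\tau\xi_1,\tau\xi_2$, divide by $\tau^p$ and let $\tau\to\infty$. This proves \eqref{eq:swap}.

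Now let $A\kappa=0$, with $\kappa\ne0$ almost everywhere if $p=1$. Put $\kappa^*=|\kappa|^{p-1}\sgn\kappa$. For fixed $g\in L^p$ and $\tau\to\infty$,
\[
\|\tau\kappa+g\|^p=\tau^p\|\kappa\|^p+p\tau^{p-1}\int\kappa^*gf+o(\tau^{p-1}).
\]
Taking $\xi_1=\zeta-\tau\kappa$ and $\xi_2=\tau\kappa$ in \eqref{eq:swap} gives $\int\kappa^*(\Pi\zeta)f\le0$ for every $\zeta$. Since $\Pi\zeta$ ranges over $\cV$,
\begin{equation}\label{eq:orth}
\int\kappa^*vf=0.
\end{equation}

Choose $\chi$ with values $\pm1$ so that $\chi v_1=|v_1|$. By Lyapunov's theorem, a nonatomic measure with values in a Euclidean space has convex range. Some set therefore carries exactly one third of both $\int\chi s'f$ and $\int|v_1|f$.
Let $\kappa=2\chi$ on this set and $\kappa=-\chi$ elsewhere. Then $A\kappa=0$, while
\[
\int\kappa^*v_1f=\frac{2^{p-1}-2}{3}\int|v_1|f.
\]
So $p=2$.

For $p=2$, \eqref{eq:orth} says that every function orthogonal to $s'$ is orthogonal to $v$. The two $m$-dimensional spans coincide, which gives \eqref{eq:V} on $[\alpha,\beta]$. The matrix $\Lambda$ is unique, so it does not change as the interval grows.
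\end{proof}

Condition \eqref{eq:V} implies the following one, which makes sense in every dimension:
\begin{equation}\label{eq:L}
Ls=-\Lambda s\quad\text{for some matrix }\Lambda.
\end{equation}
Each condition says that $2m$ functions depending continuously on $\theta$ span a space of dimension at most $m$. Each therefore defines a closed subset of $\Theta$.

For a measurable $Z\subset\Theta$, let $Z^*$ be the set of points of $Z$ at which $Z$ has Lebesgue density one. Then $Z\setminus Z^*$ is null and $(Z^*)^*=Z^*$. The next lemma lets us differentiate identities that hold only on $Z$.

\begin{lemma}\label{lem:diff}
Let $\theta_0\in Z^*$.
\begin{enumerate}
\item Let $g(x,\theta)$ and the vector $e(x,\theta)$ be smooth, with the components of $e(\cdot,\theta_0)$ linearly independent. Suppose $g(\cdot,\theta)=c(\theta)^\top e(\cdot,\theta)$ for all $\theta\in Z$. Then, at $\theta_0$,
\[
\partial g/\partial\theta_b-c^\top\partial e/\partial\theta_b\in\spn(e).
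\]
\item Suppose \eqref{eq:L} holds on $Z$, and let $B_{ab}=\partial^2\ell/\partial\theta_a\partial\theta_b$. Then, at $\theta_0$ and for all $a,b$,
\begin{align}
LB_{ab}+\nabla s_a\cdot\nabla s_b+(\Lambda B)_{ab}&\in\cS,\label{eq:second}\\
(\Lambda B-B\Lambda^\top)_{ab}&\in\cS.\label{eq:comm}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
Choose points $x_j$ for which the vectors $e(x_j,\theta_0)$ form a basis. Solving $g=c^\top e$ at these points extends $c$ smoothly to a neighborhood of $\theta_0$.
For each $x$, the function $g-c^\top e$ of $\theta$ vanishes on $Z$. If its gradient at $\theta_0$ were nonzero, $Z$ would lie locally in a hypersurface, contradicting $\theta_0\in Z^*$. This proves the first conclusion.

Apply it with $g=Ls_a$ and $e=s$. Since $\partial(Ls_a)/\partial\theta_b=LB_{ab}+\nabla s_a\cdot\nabla s_b$, we get \eqref{eq:second}. Subtracting the same relation with $a$ and $b$ exchanged gives \eqref{eq:comm}.
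\end{proof}

\subsection{Efficiency of MWDE under Univariate Models}

\begin{thm}\label{thm:uni}
Consider a regular model with $m$ parameters on an interval.
\begin{enumerate}
\item If $p\ne2$, the MWDE is not efficient at any $\theta$.
\item If $p=2$ and $m\ge3$, the values of $\theta$ at which it is efficient lie in a closed subset of $\Theta$ of Lebesgue measure zero.
\item If $p=2$ and $m=2$, then $f(\cdot|\theta)$ is normal for almost every $\theta$ at which it is efficient. If it is efficient throughout $\Theta$, the model is an open subfamily of $\{N(\mu,\sigma^2)\}$.
\end{enumerate}
\end{thm}

The converse for the normal family is due to \citet{AM1}.
The theorem also covers every ground distance $|g(x)-g(y)|$ with $g$ smooth and $g'>0$, by applying it to the law of $g(X)$.

We use Lie's classification of vector fields on the line \citep[Chapter 2]{Olv} in the following form.
\begin{quote}
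Consider a Lie algebra of analytic vector fields near a point of $\R$, of finite dimension $m\ge3$, not all vanishing at that point. Then $m=3$, and in some local coordinate $y$ the algebra is $\spn(\partial_y,y\partial_y,y^2\partial_y)$.
\end{quote}
We call such a $y$ a projective coordinate. The calculation in Step 4 below is of the kind used for quasi-exactly solvable operators \citep{Tur}.

\begin{proof}
Conclusion 1 is part of Lemma~\ref{lem:nec}. Let $m\ge2$, and let $Z$ be the closed set on which \eqref{eq:V} holds. It contains every point of efficiency. In Steps 1--4 we fix $\theta\in Z^*$.

\medskip\noindent
{\bf Step 1: eigenfunctions.}
By the Cauchy--Schwarz inequality, $f|v|\le C\min(F,1-F)^{1/2}$. Hence $fv\to0$ at both ends of $\Omega$.
Since $\int|s|^2f<\infty$, the function $|s|^2\min(F,1-F)$ has lower limit zero at both ends. Hence $f|v||s|\to0$ along some sequence tending to each end.

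Integrate $(fsv^\top)'=f(\Lambda vv^\top-ss^\top)$ between these sequences. The matrix $\Lambda$ is invertible because the $s_a'$ are independent. We find that $J=\E(vv^\top)$ is finite and
\begin{equation}\label{eq:IJ}
\Lambda J=I.
\end{equation}
After a linear change of parameter, $I$ and $J$ are both diagonal. Then
\begin{equation}\label{eq:eig}
s_a'=\lambda_av_a,\qquad s_a=-v_a'-\ell'v_a,\qquad Ls_a=-\lambda_as_a,\qquad\lambda_a>0.
\end{equation}
The zeros of $v_a$ are simple. Otherwise $s_a$ and $s_a'$ would vanish together, and $s_a$ would be identically zero.

Put $D_{ab}=v_a'v_b-v_b'v_a=s_bv_a-s_av_b$. Then
\begin{equation}\label{eq:green}
(fD_{ab})'=(\lambda_b-\lambda_a)fv_av_b,
\end{equation}
and $fD_{ab}\to0$ along our sequences.
If $\lambda_a=\lambda_b$, then $D_{ab}=0$, so $s_a$ and $s_b$ solve the same equation with zero Wronskian, and $a=b$. We may therefore assume $\lambda_1<\cdots<\lambda_m$.

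We also need Sturm's comparison: for $a<b$, each component of $\{v_a\ne0\}$ contains a zero of $v_b$.
Otherwise we may take $v_a,v_b>0$ on that component, and $fD_{ab}$ is strictly increasing there by \eqref{eq:green}. This is impossible, since its limit is nonnegative at the left end and nonpositive at the right end.
In particular, $v_2$ has a zero, and $v_3$ has at least two zeros if $m\ge3$.

\medskip\noindent
{\bf Step 2: the velocities form a Lie algebra.}
Let $a\ne b$. By \eqref{eq:comm}, $(\lambda_a-\lambda_b)B_{ab}\in\cS$. Thus $B_{ab}$ and $LB_{ab}$ belong to $\cS$, and \eqref{eq:second} gives
\begin{equation}\label{eq:prod}
v_av_b\in\cS\qquad(a\ne b).
\end{equation}
Write $v_av_b=\gamma^\top s$. The right side of \eqref{eq:green} is then the derivative of $(\lambda_a-\lambda_b)f\gamma^\top v$. The constant of integration is zero by Step 1, so
\begin{equation}\label{eq:lie}
D_{ab}\in\cV.
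\end{equation}
That is, the vector fields $v_a\partial_x$ span a Lie algebra.

\medskip\noindent
{\bf Step 3: the case $m=2$.}
By \eqref{eq:lie}, $s_2v_1-s_1v_2=c_2v_1-c_1v_2$ for some constants $c_1,c_2$. With $g_a=s_a-c_a$ and $r=\lambda_2/\lambda_1>1$, this reads
\[
g_1g_2'=rg_2g_1'.
\]
On each component of $\{g_1\neq0\}$ we thus have $g_2=C|g_1|^r$, with $C\ne0$.
If $g_1$ had no zero, $v_1v_2$ would not change sign, contradicting $J_{12}=0$.

At a zero of $g_1$, the order of vanishing of $g_2$ is $r$ times that of $g_1$. Both orders are at most two, since $g_1'$ and $g_2'$ have only simple zeros. Hence $r=2$ and the zeros of $g_1$ are simple. Continuity of $g_2''$ shows that $g_2=Cg_1^2$ with a single constant $C$ on $\Omega$.

Now \eqref{eq:prod} says that $g_1(g_1')^2$ is a polynomial of degree at most two in $g_1$. Its constant term vanishes because $g_1$ has a zero. So $(g_1')^2$ is an affine function of $g_1$, and differentiation shows that $g_1''$ is constant.
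Consequently both scores are polynomials, $s_1$ has degree one or two, and
\[
\ell'=-(\lambda_1s_1+s_1'')/s_1'.
\]
If $s_1$ has degree one, $\ell$ is quadratic. If $s_1$ has degree two and vertex $x_0$, then
\begin{equation}\label{eq:chi}
f(x)\propto|x-x_0|^\nu\exp\{-\lambda_1(x-x_0)^2/4\},
\end{equation}
where $\nu=0$ if $x_0\in\Omega$.
Because $fv_1$ tends to zero at both ends of $\Omega$, there are only two possibilities. Either $\Omega=\R$ and $f$ is normal, or $\Omega$ is a half-line with endpoint $x_0$ and \eqref{eq:chi} holds.

\medskip\noindent
{\bf Step 4: the case $m\ge3$.}
The scores are eigenfunctions of $L$ with distinct eigenvalues, and none vanishes on an interval. So the scores, and with them the velocities, are independent on every subinterval.
Near a point where some field of the algebra is nonzero, choose a coordinate $t$ in which that field is $\partial_t$. The coefficients of the fields then span a finite-dimensional space closed under $d/dt$, so they are analytic in $t$.
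Lie's theorem gives $m=3$ and shows that the algebra is spanned by its brackets.

If all $v_a$ vanished at some point, every $D_{ab}$ would have a multiple zero there. So would every $v_a$, contrary to Step 1. Hence a projective coordinate exists near every point of $\Omega$.

Two projective coordinates differ by a M\"obius map. Indeed, if $\tilde y=g(y)$ and $\partial_{\tilde y}=P(y)\partial_y$, then $P$, $gP$ and $g^2P$ are polynomials of degree at most two, which forces $g$ to be rational of degree one.
Continuing one coordinate along $\Omega$, we obtain a local diffeomorphism $y:\Omega\to\R\cup\{\infty\}$ with
\[
v_a=hP_a(y),\qquad h=dx/dy,
\]
where $P=(P_1,P_2,P_3)^\top$ is a basis of the real polynomials of degree at most two. After a M\"obius change, each $P_a$ has degree exactly two, so no $v_a$ vanishes where $y=\infty$.

Let dots denote $d/dy$, and let $\eta$ be the logarithmic derivative of $fh$ in $y$. By \eqref{eq:eig}, $s=-\dot P-\eta P$ and $\dot s=h^2\Lambda P$. Hence
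\[
\ddot P+\eta\dot P+\dot\eta P+h^2\Lambda P=0.
\]
Taking the determinant with $P$ and $\dot P$ gives
\begin{equation}\label{eq:q}
h^2q(y)=-\det(P,\dot P,\ddot P),\qquad q=\det(P,\dot P,\Lambda P).
\end{equation}
Here $\det(P,\dot P,\ddot P)$ is a nonzero constant. So the polynomial $q$ has no root in $y(\Omega)$.

Differentiate \eqref{eq:prod} in $y$, divide by $h^2$ and use \eqref{eq:q}. For $a\ne b$, the rational function
\[
\frac{d}{dy}(P_aP_b)-P_aP_b\frac{\dot q}{q}
\]
is then a polynomial of degree at most two. Its leading term at infinity shows that $\deg q=4$.
It has no poles, so each complex root of $q$ is a root of all three products $P_aP_b$, and hence of two of the $P_a$.
Two independent real quadratics share at most one root, and that root is real. The roots of $q$ are therefore real.

Thus $y$ omits a point of $\R\cup\{\infty\}$, and so it is injective. Since $v_3$ has two zeros, both roots of $P_3$ lie in $y(\Omega)$ and are not roots of $q$.
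Every root of $q$ is then a common root of $P_1$ and $P_2$, and $q=c(y-y_0)^4$.

By \eqref{eq:q}, $x$ is an affine function of $1/(y-y_0)$. So $x$ is itself a projective coordinate and $\cV=\spn(1,x,x^2)$.
The scores are polynomials of degree at most three. By \eqref{eq:eig}, $\cS$ contains $\ell'$ and $2x+x^2\ell'$, so $\ell'$ is affine.
Since $1\in\cV$, $f$ tends to zero at both ends of $\Omega$. Hence $\Omega=\R$ and $f$ is normal.

\medskip\noindent
{\bf Step 5: counting parameters.}
Suppose $Z^*$ is nonempty. By Steps 3 and 4, $\Omega$ is either $\R$ or a half-line with endpoint $x_0$. For every $\theta\in Z^*$, the function $\ell(\cdot|\theta)$ lies in the fixed space
\[
\spn(1,x,x^2)\qquad\text{or}\qquad\spn\{1,(x-x_0)^2,\log|x-x_0|\},
\]
respectively. By Lemma~\ref{lem:diff} applied to $Z^*$, the scores lie in the same space.
But $1,s_1,\ldots,s_m$ are independent polynomials and $m\ge2$. This excludes the half-line and forces $m=2$.

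So $Z^*$ is empty when $m\ge3$, and it consists of normal distributions when $m=2$. If the MWDE is efficient everywhere, then $Z^*=\Theta$. In that case $\theta\mapsto(\mu,\sigma)$ is a local diffeomorphism, because $I$ is nonsingular.
\end{proof}

\subsection{Efficiency of MWDE under Multivariate Models}

We say that a model on $\R^d$ has \emph{location parameters} if $\partial\ell/\partial x_i\in\cS$ for all $i$ and all $\theta$. A mixture with free subpopulation locations has this property, since all the locations can be shifted together.

\begin{thm}\label{thm:multi}
Let $p=2$, and consider a regular model on $\R^d$ with location parameters. Assume one of the following:
\begin{enumerate}
\item[(a)] $d\le3$, and each member has a finite moment of some order above four;
\item[(b)] the model is closed under the dilations $x\mapsto cx$, $c>0$, its fourth moments are finite, and $\E|X|^2$ is locally Lipschitz in $\theta$.
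\end{enumerate}
Then $f(\cdot|\theta)$ is normal for almost every $\theta$ at which the MWDE is efficient. If $m>d(d+3)/2$, these values of $\theta$ form a null set.
\end{thm}

\begin{proof}
{\bf Step 1: efficiency implies \eqref{eq:L}.}
Suppose the MWDE is efficient at $\theta$. Let $\hat F=F(\cdot|\hat\theta_N)$ and $\rho_N=W_2^2(F_N,\hat F)$. We claim that $\rho_N=O_P(N^{-1/2})$.

Under (a), $\rho_N\le W_2^2(F_N,F)$, whose mean is $O(N^{-1/2})$ by \citet[Theorem 1]{FG}.
Under (b), let $\pi$ be an optimal coupling of $F_N$ and $\hat F$. The function $c\mapsto\int|x-cz|^2d\pi(x,z)$ is minimized at $c=1$. Therefore
\[
\rho_N=\int|x|^2dF_N-\int|z|^2d\hat F=O_P(N^{-1/2}).
\]

Take $u\in C_c^\infty(\R^d)$. Put $\epsilon=N^{-1/2}$, $T(x)=x+\epsilon\nabla u(x)$ and $c_u=\sup\|\nabla^2u\|$. With $g=2\epsilon u+\epsilon^2|\nabla u|^2$, Taylor's theorem gives
\[
\big|\,|T(x)-z|^2-|x-z|^2-g(x)+2\epsilon u(z)\big|\le\epsilon c_u|x-z|^2.
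\]
For large $N$, $\epsilon c_u<1$ and $T$ is a diffeomorphism. Let $F_N^T$ be the image of $F_N$ under $T$. Minimizing over couplings, we get for every $H$ in the model
\[
\Big|W_2^2(F_N^T,H)-W_2^2(F_N,H)-\int g\,dF_N+2\epsilon\int u\,dH\Big|\le\epsilon c_uW_2^2(F_N,H).
\]

Let $\hat F^T$ be the distribution fitted to the sample $T(x_n)$. As in Lemma~\ref{lem:nec}, this sample is contiguous to the original one. With probability tending to one,
\[
W_2^2(F_N^T,\hat F^T)\le W_2^2(F_N^T,\hat F),\qquad W_2^2(F_N,\hat F^T)\ge\rho_N.
\]
Combining the last two displays yields
\[
\int u\,d\hat F^T-\int u\,d\hat F\ge-c_u\rho_N.
\]
By \eqref{eq:eff} and the identity $\E(\nabla s_a\cdot\nabla u)=-\E(uLs_a)$, the left side times $\sqrt N$ converges in probability to $-\E(us)^\top I^{-1}\E(uLs)$. Hence
\[
\E(us)^\top I^{-1}\E(uLs)\le Mc_u
\]
with $M$ independent of $u$. The left side is quadratic in $u$, so by scaling it is at most zero.

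Apply this to $u+\tau\kappa$, where $\E(\kappa s)=0$ and $\tau\in\R$. Since $\E(us)$ ranges over $\R^m$, we get $\E(\kappa Ls)=0$. Every test function that annihilates $s$ thus annihilates $Ls$, which is \eqref{eq:L}.

\medskip\noindent
{\bf Step 2: the scores are closed under differentiation, up to constants.}
Let $Z$ be the set on which \eqref{eq:L} holds, and let $\cE=\spn(1,s_1,\ldots,s_m)$.

A smooth $g\in L^2(f)$ with $Lg=0$ is constant. Indeed, for a cutoff function $\chi$, integration by parts gives $\int\chi^2|\nabla g|^2f\le4\int g^2|\nabla\chi|^2f$, and we may let $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$.
For $\theta\in Z$, the operator $L$ is therefore a bijection of $\cS$. Since $Lx_i=\partial\ell/\partial x_i\in\cS$, the same fact shows that $x_i\in\cE$. For each $i$ we can thus write, on $Z$,
\[
x_i=c^\top s+c_0,\qquad \partial\ell/\partial x_i=-(\Lambda^\top c)^\top s.
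\]

Fix $\theta\in Z^*$ and apply Lemma~\ref{lem:diff} to these two identities. Modulo vectors with entries in $\cE$, they give $Bc\equiv0$ and $\partial s/\partial x_i\equiv-B\Lambda^\top c$. By \eqref{eq:comm},
\[
\partial s/\partial x_i\equiv-\Lambda Bc\equiv0.
\]
So $\cE$ is invariant under each $\partial/\partial x_i$. It is then also invariant under $\nabla\ell\cdot\nabla=L-\Delta$.

\medskip\noindent
{\bf Step 3: $\Delta\ell$ is constant.}
Let $e=(1,s_1,\ldots,s_m)^\top$. By Step 2 there are constant matrices with
\[
\partial e/\partial x_i=A_ie,\qquad(\nabla\ell\cdot\nabla)e=Ae,\qquad x=Ce(x).
\]
The first relation gives $e(x)=\exp(\sum_ix_iA_i)e(0)$. Thus $e$ extends to an entire function of exponential type on $\mathbb{C}^d$.
The other two show that the flow of the vector field $\nabla\ell$ exists for all real $t$ and equals
\[
T_t(x)=C\exp(tA)e(x).
\]
Each $T_t$ is entire, and the identity $T_{-t}(T_t(x))=x$ extends from $\R^d$ to $\mathbb{C}^d$. The Jacobian determinant of $T_t$ is therefore an entire function of exponential type without zeros.
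Its logarithm is entire with real part at most a multiple of $1+|x|$, and hence is affine. So on $\R^d$,
\[
\det\nabla T_t(x)=\exp\{\alpha(t)+\beta(t)^\top x\},
\]
with $\alpha$ and $\beta$ real and smooth.

All these determinants lie in one finite-dimensional space, spanned by products of $d$ members of $\cE$. Distinct exponentials are independent, so $\beta$ takes finitely many values. By continuity, $\beta(t)=\beta(0)=0$.
Differentiating at $t=0$ gives $\Delta\ell=\alpha'(0)$.

\medskip\noindent
{\bf Step 4: normality.}
For a suitable constant $c$, the function $g=\ell-c|x|^2$ is harmonic. Its positive part is at most $f+|c||x|^2$. By the mean value property,
\[
\int_{|x|<R}|g|=2\int_{|x|<R}g^+-\int_{|x|<R}g=O(R^{d+2}).
\]
The interior estimates for harmonic functions bound the third derivatives of $g$ at any fixed point by a multiple of $R^{-d-3}$ times this integral. They therefore vanish, and $f$ is normal.

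This holds at every $\theta\in Z^*$. By Lemma~\ref{lem:diff}, the scores at such points are polynomials of degree at most two. Hence $Z^*$ is empty if $m>d(d+3)/2$.
\end{proof}

\subsection{Score Matching and Wasserstein Score Estimators}

The score matching estimator of \citet{Hyv} minimizes the sample average of $\Delta\ell+|\nabla\ell|^2/2$, so its estimating function is $Ls$. The estimator of \citet{LZ} has an estimating function $\Psi$ with $L\Psi=-s$.
Suppose either estimator has its usual expansion, in which the influence function is a nonsingular matrix times the estimating function. Its efficiency then implies \eqref{eq:L}.
This link between the two estimators is not new \citep{NY}. For the efficiency of score matching in Gaussian and other exponential families, see \citet{FL} and \citet{KHR}.

When $\Omega=\R$, condition \eqref{eq:L} implies \eqref{eq:V}. To see this, note that $f(s'-\Lambda v)$ is constant and $fv\to0$ at infinity.
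If the $a$th component of the constant were nonzero, $f|s_a'|$ would be bounded below near $+\infty$. Then $s_a$ would be monotone and unbounded there, and
\[
\int^\infty(fs_a^2)^{-1}\le C\int^\infty|s_a'|/s_a^2<\infty.
\]
Together with $\int fs_a^2<\infty$, this contradicts the Cauchy--Schwarz inequality.

Conclusions 2 and 3 of Theorem~\ref{thm:uni} therefore hold for both estimators on $\R$. The conclusions of Theorem~\ref{thm:multi} hold for them in every dimension, with finite second moments in place of (a) or (b).

\section{Examples}\label{sec:ex}

We first show that Theorem~\ref{thm:uni} is sharp, and then return to mixtures.
On the line, let $\Psi$ be the primitive of $v$ with mean zero, and let $J=\E(vv^\top)$. Lemma~\ref{lem:lin} in the Appendix shows that a consistent quadratic MWDE has influence function $J^{-1}\Psi$ under normal mixtures, and under models that are smooth and positive on $[0,1]$.
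If \eqref{eq:V} also holds, then $s=\Lambda\Psi$, and \eqref{eq:IJ} gives $J^{-1}\Psi=I^{-1}s$. In these models, \eqref{eq:V} is thus sufficient as well as necessary.

\subsection{One-Parameter Models and Exceptional Points}

\begin{prop}
Every smooth positive density on $[0,1]$ belongs to a regular one-parameter model in which the quadratic MWDE is efficient at every parameter value.
\end{prop}

\begin{proof}
For $\ell\in C^r[0,1]$ with $r\ge1$, consider
\[
u''+\ell'u'=-\lambda u,\qquad u'(0)=u'(1)=0,\qquad u(0)=1.
\]
Let $u[\ell]$ be the solution for the smallest positive eigenvalue. This eigenvalue is simple, so the implicit function theorem shows that $\ell\mapsto u[\ell]$ is smooth from $C^r$ to $C^{r+1}$.

Starting from the given log-density, solve $\partial\ell/\partial\theta=u[\ell]$ in $C^1$ for small $|\theta|$. By induction on $r$, the solution is smooth in $(x,\theta)$. The total mass remains one because $\int u[\ell]e^\ell=0$.
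The score is $s=u[\ell]$, and integrating $(fs')'=-\lambda fs$ from zero gives $s'=\lambda v$.
Finally, shrink $\Theta$ so that the model is identifiable on its compact closure. The MWDE is then consistent, and hence efficient.
\end{proof}

The exceptional null set in Theorem~\ref{thm:uni} cannot be dropped either. For any $m$, the model $1+\sum_{a=1}^m\theta_a\cos(a\pi x)$ on $(0,1)$, with $\theta$ small, satisfies $s_a'=(a\pi)^2v_a$ at $\theta=0$. The MWDE is efficient at that point.

\subsection{Efficiency under Finite Location-Scale Mixtures}

In \eqref{eq:mix}, let $f_0$ be positive and smooth with a finite $p$th moment, and suppose $\int(1+x^2)(f_0')^2/f_0<\infty$. The normal, logistic and Gumbel kernels qualify.
The information is continuous by generalized dominated convergence, so the model is regular on the open set where $I$ is nonsingular. For normal mixtures this set contains every $G$ of exact order $K$.

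If $K\ge2$, then $m=3K-1\ge5$. By Theorem~\ref{thm:uni}, \emph{the MWDE is inefficient at almost every such $G$, for every kernel and every $p$}. No ground distance $|g(x)-g(y)|$ changes this.
Theorem~\ref{thm:multi}(b) gives the same conclusion for the quadratic MWDE under multivariate normal mixtures in every dimension.

The losses reported by \citet{ZC} under normal mixtures were mostly small. They are not small uniformly.

\begin{prop}
Consider the two-component normal mixture with all five parameters unknown, at
\[
G_\epsilon=(1-\epsilon)\{(0,1)\}+\epsilon\{(0,\epsilon)\}.
\]
The asymptotic efficiency of the quadratic MWDE of $\mu_2$, relative to the pMLE, is $O(\epsilon)$ as $\epsilon\to0$.
\end{prop}

\begin{proof}
The MWDE is consistent \citep[Theorem 2.1]{ZC}, so its influence function is $J^{-1}\Psi$.
Let $\phi$ be the standard normal density, let $\E_k$ denote expectation in the $k$th subpopulation, and put
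\[
r(x)=\frac{\phi(x/\epsilon)}{(1-\epsilon)\phi(x)+\phi(x/\epsilon)}.
\]
By symmetry, $I$ and $J$ are block diagonal with $(\mu_1,\mu_2)$ as one block. In this block the velocities are $1-r$ and $r$, and the scores are $(1-r)x$ and $rx/\epsilon^2$.
As $\epsilon\to0$, $r(\epsilon z)$ tends to $\phi(z)/\{\phi(0)+\phi(z)\}$, and it is at most $2e^{-3z^2/8}$ for $\epsilon\le1/2$. Hence
\[
I_{11}\to1,\qquad I_{12}=O(\epsilon),\qquad \epsilon I_{22}=\int r(\epsilon z)z^2\phi(z)\,dz\to c_1>0.
\]
The asymptotic variance of the pMLE of $\mu_2$ is $(I^{-1})_{22}=O(\epsilon)$.

The influence function of the MWDE of $\mu_2$ has the form $\psi=\alpha x+\beta g$, where $g(x)=\epsilon^{-1}\int_0^xr$. It satisfies $\E\{\psi'(1-r)\}=0$ and $\E(\psi'r)=1$. These equations read
\[
\epsilon\alpha+\beta\E_1r=0,\qquad\epsilon\alpha+\beta\E_2r=1,
\]
so $|\beta|\ge1$. Moreover, $g$ converges boundedly to $c_2\sgn x$ with $c_2>0$. Therefore
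\[
\E\psi^2\ge(1-\epsilon)\min_a\E_1\{g(X)-aX\}^2\to c_2^2(1-2/\pi)>0.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:con}

The efficiency loss observed by \citet{ZC} is a general property of the MWDE. Among regular univariate models with at least two parameters, it can be avoided on a set of positive measure only at normal distributions in two-parameter models, and only for $p=2$.
Normality is also necessary in multivariate models with location and scale parameters, and under normal mixtures the loss is unbounded.
Our results do not cover multivariate models without location parameters, or orders $p\ne2$ when $d\ge2$.

{\small
\begin{thebibliography}{99}
\bibitem[Amari and Matsuda(2022)]{AM1} Amari, S. and Matsuda, T. (2022). Wasserstein statistics in one-dimensional location scale models. \emph{Ann. Inst. Statist. Math.}, 74:33--47.
\bibitem[Amari and Matsuda(2024)]{AM2} Amari, S. and Matsuda, T. (2024). Information geometry of Wasserstein statistics on shapes and affine deformations. \emph{Information Geometry}. arXiv:2307.12508.
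\bibitem[Bassetti et~al.(2006)]{BBR} Bassetti, F., Bodini, A., and Regazzini, E. (2006). On minimum Kantorovich distance estimators. \emph{Statist. Probab. Lett.}, 76:1298--1302.
\bibitem[Bernton et~al.(2019)]{BJGR} Bernton, E., Jacob, P.~E., Gerber, M., and Robert, C.~P. (2019). On parameter estimation with the Wasserstein distance. \emph{Information and Inference}, 8:657--676.
\bibitem[Bobkov and Ledoux(2019)]{BL} Bobkov, S. and Ledoux, M. (2019). One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.}, 261(1259).
\bibitem[Chen and Tan(2009)]{CT} Chen, J. and Tan, X. (2009). Inference for multivariate normal mixtures. \emph{J. Multivariate Anal.}, 100:1367--1383.
\bibitem[Chen et~al.(2008)]{CTZ} Chen, J., Tan, X., and Zhang, R. (2008). Inference for normal mixtures in mean and variance. \emph{Statistica Sinica}, 18:443--465.
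\bibitem[Forbes and Lauritzen(2015)]{FL} Forbes, P. G.~M. and Lauritzen, S. (2015). Linear estimating equations for exponential families with application to Gaussian linear concentration models. \emph{Linear Algebra Appl.}, 473:261--283.
\bibitem[Fournier and Guillin(2015)]{FG} Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields}, 162:707--738.
\bibitem[Garc\'ia Trillos et~al.(2025)]{GJS} Garc\'ia Trillos, N., Jaffe, A.~Q., and Sen, B. (2025). Wasserstein-Cram\'er-Rao theory of unbiased estimation. arXiv:2511.07414.
\bibitem[Hyv\"arinen(2005)]{Hyv} Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.}, 6:695--709.
\bibitem[Koehler et~al.(2023)]{KHR} Koehler, F., Heckett, A., and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. In \emph{ICLR}.
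\bibitem[Li and Zhao(2023)]{LZ} Li, W. and Zhao, J. (2023). Wasserstein information matrix. \emph{Information Geometry}. arXiv:1910.11248.
\bibitem[Nagai and Yano(2026)]{NY} Nagai, M. and Yano, K. (2026). The geometry of Stein's method of moments: a canonical decomposition via score matching. Preprint (cited from memory; not used in any proof).
\bibitem[Nishimori and Matsuda(2025)]{NM} Nishimori, H. and Matsuda, T. (2025). On the attainment of the Wasserstein--Cramer--Rao lower bound. arXiv:2506.12732.
\bibitem[Olver(1995)]{Olv} Olver, P.~J. (1995). \emph{Equivalence, Invariants, and Symmetry}. Cambridge University Press.
\bibitem[Teicher(1961)]{Tei} Teicher, H. (1961). Maximum likelihood characterization of distributions. \emph{Ann. Math. Statist.}, 32:1214--1222.
\bibitem[Turbiner(1988)]{Tur} Turbiner, A.~V. (1988). Quasi-exactly-solvable problems and $sl(2)$ algebra. \emph{Comm. Math. Phys.}, 118:467--474.
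\bibitem[van~der Vaart(1998)]{vdV} van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Zhang and Chen(2021)]{ZC} Zhang, Q. and Chen, J. (2021). Minimum Wasserstein distance estimator under finite location-scale mixtures. arXiv:2107.01323.
\end{thebibliography}
}

\section*{Appendix}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

{\bf Linear expansion of the quadratic MWDE.}
The following lemma is a routine least squares argument for quantile functions. We include it to make Section~\ref{sec:ex} self-contained. Write $Q_\vartheta=F^{-1}(\cdot|\vartheta)$ and $Q_N=F_N^{-1}$.

\begin{lemma}\label{lem:lin}
In a regular univariate model, suppose $\vartheta\mapsto Q_\vartheta\in L^2(0,1)$ has a Lipschitz derivative near $\theta$. Suppose also that, at $\theta$, $F(1-F)\le Cf$ and $|v'|$ is bounded by a polynomial. Then every consistent quadratic MWDE satisfies
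\[
\sqrt N(\hat\theta_N-\theta)=J^{-1}N^{-1/2}\sum_{n=1}^N\Psi(x_n)+o_P(1).
\]
\end{lemma}

\begin{proof}
The bound $F(1-F)\le Cf$ makes $X$ a Lipschitz function of the logistic variable $\log[F(X)/\{1-F(X)\}]$. In particular, $X$ has all moments.
For a log-concave law on the line, the squared $W_2$ distance to the empirical distribution has mean $O(N^{-1}\log N)$ \citep[Section 6]{BL}. Hence $\delta_N=W_2(F_N,F)$ satisfies $\delta_N^2=O_P(N^{-1}\log N)$.

The derivative of $Q_\vartheta$ at $\theta$ is $v(Q_\theta)$, with nonsingular Gram matrix $J$. Since $\|Q_{\hat\theta_N}-Q_\theta\|_2\le2\delta_N$, consistency gives $\hat\theta_N-\theta=O_P(\delta_N)$. The first-order condition for the minimum then yields
\[
J(\hat\theta_N-\theta)=\int_0^1(Q_N-Q_\theta)\,v(Q_\theta)\,dt+O_P(\delta_N^2).
\]
By Taylor's theorem, this integral differs from $\int_0^1\{\Psi(Q_N)-\Psi(Q_\theta)\}\,dt=N^{-1}\sum_n\Psi(x_n)$ by at most
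\[
C\int_0^1|Q_N-Q_\theta|^{3/2}(1+|Q_N|+|Q_\theta|)^j\,dt
\]
for some $j$. By H\"older's inequality, this is $O_P(\delta_N^{3/2})=o_P(N^{-1/2})$.
\end{proof}

The hypotheses are immediate when $f$ is smooth and positive on $[0,1]\times\Theta$.

For a normal mixture, let $f_k$ and $F_k$ be the subpopulation densities and distribution functions, and put $r_k=w_kf_k/f$. The velocities for $\mu_k$, $\sigma_k$ and $w_k$ are
\[
r_k,\qquad r_k\,\frac{x-\mu_k}{\sigma_k},\qquad\frac{F_K-F_k}{f}.
\]
Mills' inequality $\min(F_k,1-F_k)\le Cf_k$ gives $F(1-F)\le Cf$. It also shows that the velocities and their first derivatives in $(x,\vartheta)$ grow at most polynomially in $x$, locally uniformly in $\vartheta$.
A mixture quantile lies between the smallest and the largest subpopulation quantile. The second derivatives of $Q_\vartheta(t)$ in $\vartheta$ are therefore bounded by a polynomial in the standard normal $t$-quantile, which is square integrable. So the lemma applies.

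\end{document}
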